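# Sessions Without Clicks: Minimax Recovery of the Click-Through Rate in the User Browsing Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Mobile recommendation logs contain many sessions without a click, and it is unknown whether their users looked at the list. He et al. (RecSys 2020) discard these sessions before offline evaluation under the User Browsing Model (UBM), although their main metric is the probability that a session has a click. We ask how accurately any estimator can recover this probability from $n$ retained sessions.

We assume that each session has one hidden attractiveness, with an arbitrary distribution on a known interval $[a,b]\subset(0,1)$. The examination weights are known, summable and positive just after a click. Deep in the list, they converge to a function of the distance from the last click. For the upper bounds, lists are much longer than $\ln n$.

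We obtain three results. First, the minimax error is $n^{-\omega/2+o(1)}$, where $\omega$ is the probability that planar Brownian motion started at $0$ leaves an explicit region before it hits $[a,b]$. Second, the rate is subpolynomial, polynomial with exponent below $1/2$, or root-$n$, depending on the browsing behavior. If each of the $L$ positions after a click is examined with probability $\eta$, and later positions are not, the root-$n$ threshold is exactly $a\eta=4L/(L+1)^2$. Third, the same rates hold for estimating the share of never-viewed sessions from an unfiltered log.

## 1 Introduction

A mobile application sends a list of items to a user and records the clicks. It usually does not record which items reached the screen. He et al. [1] call this pseudo-exposure. They address it with the UBM [2], in which the examination of a position depends on the last click above it. Their reward is one if a session contains a click, and its mean is called $CTR_{set}$.

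A session without clicks is the extreme case of pseudo-exposure, since the user may have rejected the list or never seen it. Such sessions are removed from the Taobao log in [1], which is then used with an inverse propensity estimator, UBM-IPS. With the true propensities, a clickless record contributes zero to that estimator. Filtering therefore divides its expectation by $V$, the $CTR_{set}$ of the logging policy. Ratios of these expectations survive, but absolute values require $V$.

This paper determines how well $V$ can be recovered when users differ in an unrecorded way. If every logged session was really browsed, counting the discarded records solves the problem. If an unknown share was never viewed, we show that keeping them does not improve the rate. The useful information lies in the later clicks of the users who did click, so the answer depends on the browsing model.

Under the assumptions of Section 3, we make four contributions.

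First, we prove a lower bound $n^{-\omega/2-o(1)}$ for every estimator and every list length. The exponent is a Brownian escape probability computed from the weights.

Second, we construct an estimator with the same exponent for lists much longer than $\ln n$. Logarithmic length is necessary for any polynomial rate.

Third, we classify the regimes. Position-based browsing with summable weights admits no polynomial rate, whereas any lasting renewal of attention after a click gives one. Beyond a sharp threshold, the error is $\Theta(n^{-1/2})$, even though the distribution of users is nonparametric.

Finally, we give the exponent in closed form for endless lists in which every session has its own unknown distance-dependent weights.

These results concern the offline evaluation in [1], not its regret bound.

## 2 Related Work

Offline evaluation with click models was developed by Li et al. [3] and extended to the UBM in [1]. The unbiasedness arguments there concern complete logs. Aslanyan and Porwal [4] condition on at least one click in order to estimate ratios of position biases.

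Our question is also a capture–recapture problem. Sessions are individuals, positions are capture occasions, and the UBM is a behavioral response to capture [5]. Link [6] showed that heterogeneity can destroy identifiability with finitely many occasions. Mao and Lindsay [7] proved impossibility results for unrestricted Poisson mixtures. Niwitpong et al. [8] estimate a lower bound on the unseen class for geometric mixtures.

Wu and Yang [9] used Chebyshev polynomials to estimate support size under a lower bound on the masses. Their error is $\exp(-\Theta(\sqrt{\ln n}))$ when that lower bound is of order $1/n$. Our Proposition 1 is a direct use of their idea.

The duality behind our lower bound goes back to Donoho and Liu [10] and was developed by Polyanskiy and Wu [11]. Complex analysis yields sharp exponents there and in population recovery [12], including transitions to the root-$n$ rate for integer-valued hidden parameters. Power laws governed by harmonic measure are classical in analytic continuation [13].

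We borrow these ideas. To our knowledge, the minimax exponent was not known for the UBM, or for geometric mixtures on an interval. The new steps are to identify the correct complex region and to show that every bounded holomorphic function on a slightly larger region is the mean of a click statistic of controlled variance, up to a fixed power of the attractiveness.

## 3 Problem Statement and Formulation

A list has $K\in\{1,2,\dots,\infty\}$ positions. Each session has a hidden attractiveness $\gamma$, drawn from an unknown distribution $\mu$ on a known interval $I=[a,b]$ with $0<a<b<1$. Given the earlier clicks, position $k$ is clicked with probability $w_{k,k'}\gamma$. Here $k'$ is the last clicked position, or $0$ if there is none. The weights $w_{k,k'}\in[0,1]$ are known, and only the clicks are recorded.

The same law arises if the items' attractiveness values are i.i.d. given the user, with mean $\gamma$. A known quality factor for each position can be absorbed into $w$. Our lower bounds apply to every class that contains this model. They do not apply if attractiveness is exactly linear in recorded features, as in the regret analysis of [1].

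Write $w^j=(w_{j+\ell,j})_{\ell\ge1}$ for the weights that follow a click at $j$. A finite list uses the first $K$ positions.

**Assumption 1.** Every $w^j$ is summable and $w_{j+1,j}>0$. There is a nonincreasing summable sequence $g$, possibly zero, with $\|w^j-g\|_1\to0$.

For distance-dependent weights $w_{k,k'}=g_{k-k'}$, the limit is $g$ itself. For summable position-based weights $w_{k,k'}=w_k$, it is $0$.

The $CTR_{set}$ is
$$V=\int\Big[1-\prod_{k\le K}(1-\gamma w_{k,0})\Big]\,d\mu(\gamma)\ \ge\ p_0:=aw_{1,0}.$$
We consider two problems.

* **Filtered log.** We observe $n$ independent sessions, each conditioned on having a click, and estimate $V$. Let $R_{n,K}$ be the minimax root mean squared error over $\mu$.
* **Unfiltered log with pseudo-exposure.** We observe $n$ independent sessions. Each follows the model with unknown probability $\lambda$, and otherwise is never viewed and has no click. We estimate $\lambda$. Let $R'_{n,K}$ be the minimax root mean squared error over $\lambda$ and $\mu$.

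Constants and $o(1)$ terms may depend on $w,a,b$ and on fixed auxiliary parameters.

## 4 Reweighting with the User Browsing Model

In this section, we describe the estimator and the region that determines its accuracy.

Let $G$ be a function of a session's clicks that vanishes when there are none, and let $\bar G$ be its average over the log. We use
$$\hat V=1/\max\{\bar G,1\},\qquad \hat\lambda=\bar G.$$
Suppose that $|\mathbb E_\gamma G-1|\le\delta$ and $\mathbb E_\gamma G^2\le B^2$ for all $\gamma\in I$. In the filtered log, $\bar G$ estimates $1/V$ with bias at most $\delta/V$ and variance at most $B^2/(nV)$. In the unfiltered log, it estimates $\lambda$ with bias at most $\delta$ and variance at most $B^2/n$. Since $x\mapsto1/\max\{x,1\}$ is 1-Lipschitz,
$$\max\{R_{n,K},R'_{n,K}\}\le(\delta+B/\sqrt n)/p_0.\tag{1}$$

The difficulty is that $\mathbb E_\gamma G$ must be near one on $I$ and zero at $\gamma=0$. Every click pattern has a probability that is analytic in $\gamma$, so one might expect $\delta=0$ to be impossible. The following example shows otherwise.

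**Example.** Let $K=\infty$, and let $w_{k,k'}$ be one if $k-k'\le2$ and zero otherwise. The *gaps* of a session are the differences between consecutive clicked positions, starting from $0$. A gap of 1 has probability $\gamma$, and a gap of 2 has probability $\gamma(1-\gamma)$. Writing $2^{[m]}$ for $m$ consecutive twos, set
$$G=\sum_{m\ge0}\binom{2m}{m}\mathbf 1\{\text{gaps begin }1,2^{[m]}\}-\frac12\sum_{m\ge1}\binom{2m}{m}\mathbf 1\{\text{gaps begin }2^{[m]}\}.$$
This vanishes on clickless sessions. For every $\gamma>1/2$,
$$\mathbb E_\gamma G=\frac12+\frac{\gamma-1/2}{\sqrt{1-4\gamma(1-\gamma)}}=1.$$
The variance is finite when $16\gamma(1-\gamma)<1$.

To treat general weights, we let the attractiveness be a complex number $z$. For a summable sequence $v$ with entries in $[0,1]$, define
$$f^v_z(\ell)=zv_\ell\prod_{i<\ell}(1-zv_i),\qquad q^v_z=\prod_{\ell\ge1}(1-zv_\ell).$$
For $z\in I$, these are the probabilities of a gap $\ell$ and of no further click. For a pattern $\mathbf c$ with clicks at $j_1<\dots<j_m$ in the endless list, put $j_0=0$ and
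$$P_z(\mathbf c)=q_z^{w^{j_m}}\prod_{i=1}^m f_z^{w^{j_{i-1}}}(j_i-j_{i-1}).\tag{2}$$
For $\gamma\in I$, the numbers $q_\gamma^{w^j}$ are bounded away from zero. So a session has finitely many clicks and law $P_\gamma$. The law $P_0$ is the point mass at the empty pattern. We write $P_\nu=\int P_\gamma\,d\nu$ and omit patterns of probability zero from all sums.

Now define
$$\Lambda^v(z,\gamma)=\sum_{\ell:v_\ell>0}\frac{|f^v_z(\ell)|^2}{f^v_\gamma(\ell)}=\frac{|z|^2}{\gamma}\sum_{\ell\ge1}v_\ell\prod_{i<\ell}\frac{|1-zv_i|^2}{1-\gamma v_i},\tag{3}$$
$$\Lambda(z)=\min_{\gamma\in I}\Lambda^g(z,\gamma),\qquad \Omega=\{z\in\mathbb C:\Lambda(z)<1\}.$$
For an open set $U$ containing $0$ and $I$, let $\omega(U)$ be the probability that planar Brownian motion started at $0$ leaves $U$ before hitting $I$. Our exponent is determined by
$$\omega=\omega(\Omega).$$

## 5 Theoretical Analysis

In this section, we prove that the minimax error is $n^{-\omega/2+o(1)}$. **The main step is Lemma 3, which turns holomorphic functions into click statistics.** Assumption 1 holds throughout.

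We first approximate $\Omega$ from both sides. For $L$ with $g_L>0$, define $\Lambda_L$ like $\Lambda$, but with $g$ cut off after $L$ terms. For $r>1$ and $\kappa>1$, let
$$\Omega^-_r=\{z:\Lambda(z)<1-1/r,\ |z|<r\},\qquad \Omega^+_{L,\kappa}=\{z:\Lambda_L(z)<\kappa\}.$$

**Lemma 1.**

1. *$\Lambda^v(z,\gamma)$ is continuous in $(z,\gamma)$. It is Lipschitz in $v$ for the norm $\|\cdot\|_1$, uniformly over $\gamma\in I$, bounded $z$ and bounded $\|v\|_1$. The set $\Omega$ contains $0$ and $I$.*
2. *If $g\ne0$, then $\Lambda$ and $\Lambda_L$ are at least $g_1|z|^2/b$, and their values at $x+iy$ are strictly increasing functions of $|y|$.*
3. *$\omega(\Omega^-_r)\to\omega$ as $r\to\infty$. If $g\ne0$, then $\sup_{L,\kappa}\omega(\Omega^+_{L,\kappa})=\omega$.*
4. *$\omega=0$ exactly when $g=0$, and $\omega=1$ exactly when $\max_{[0,a]}\Lambda\ge1$.*

The next lemma shows that a signed mixture of users can imitate users who never click.

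**Lemma 2.** *Fix $r$ with $I\subset\Omega^-_r$. There are a distribution $\mu_0$ on $I$ and $c_0>0$ with the following property. For every $n$, some signed measure $\nu$ on $I$ with $|\nu|(I)\le1$ satisfies*
$$\sum_{\mathbf c}\frac{(P_\nu(\mathbf c)-\varepsilon P_0(\mathbf c))^2}{P_{\mu_0}(\mathbf c)}\le\frac1n,\qquad \varepsilon=c_0\,n^{-\omega(\Omega^-_r)/2}.$$

The last two lemmas give the estimator.

**Lemma 3.** *Fix $L$ with $g_L>0$, and $\kappa>1$. There are $J\ge1$, $C$ and $\varrho<1$ such that every bounded holomorphic function $\varphi$ on $\Omega^+_{L,\kappa}$ has complex-valued statistics $G_0,G_1,\dots$ with*
$$\sum_{m\ge0}\mathbb E_\gamma G_m=\gamma^J\varphi(\gamma),\qquad (\mathbb E_\gamma|G_m|^2)^{1/2}\le C\varrho^m\|\varphi\|_\infty\qquad(\gamma\in I).$$
*The statistic $G_m$ depends only on the first $J+mL$ positions and vanishes unless position 1 is clicked.*

**Lemma 4.** *Fix $L$ with $g_L>0$, $J\ge1$ and $1<\kappa<\kappa_1$. Let $\omega_1=\omega(\Omega^+_{L,\kappa_1})$. There are holomorphic functions $h_t$ on $\Omega^+_{L,\kappa_1}$ such that $1-h_t$ vanishes to order at least $J$ at $0$ and, as $t\to\infty$,*
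$$\sup_I|h_t|\le e^{-t\omega_1+o(t)},\qquad \sup_{\Omega^+_{L,\kappa}}|h_t|\le e^{t(1-\omega_1)+o(t)}.$$

The four lemmas are proved in the Appendix. We can now state the main result.

**Theorem 1.** *Under Assumption 1, let $K=K_n$ satisfy $K_n/\ln n\to\infty$, with $K=\infty$ allowed. Then*
$$R_{n,K}=n^{-\omega/2+o(1)}.$$
*There are three regimes.*

* *If $g=0$, then $\omega=0$, so no polynomial rate is possible.*
* *If $g\ne0$ and $\max_{[0,a]}\Lambda<1$, then $0<\omega<1$.*
* *If $\max_{[0,a]}\Lambda\ge1$, then $\omega=1$. If this inequality is strict, then $R_{n,K}=\Theta(n^{-1/2})$.*

*The lower bounds hold for every sequence of list lengths. All statements also hold for $R'_{n,K}$.*

*Proof.* The values of $\omega$ follow from Lemma 1(4).

**Lower bound.** We use Le Cam's two-point bound [16]. If two hypotheses have $\chi^2$-divergence at most $C/n$ per observation and their targets differ by $\Delta$, then the minimax error is at least $e^{-C}\Delta/8$.

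Suppose that $\omega<1$. Take $r$ large enough that $I\subset\Omega^-_r$ and $\omega(\Omega^-_r)<1$, and apply Lemma 2. Then $\varepsilon\sqrt n\to\infty$. Let $\nu_\pm$ be the positive and negative parts of $\nu$, and let $m_\pm\in[1,2]$ be the masses of $\mu_0+\nu_\pm$. By Cauchy–Schwarz,
$$|m_+-m_--\varepsilon|\le n^{-1/2}.$$

Project $P_{\mu_0+\nu_\pm}$ onto the first $K$ positions and remove the empty pattern. Call the resulting measures $Q_\pm$ and their masses $s_\pm\in[p_0,2]$. Merging patterns does not increase the sum in Lemma 2, and $P_{\mu_0+\nu_-}\ge P_{\mu_0}$. Hence
$$D:=\sum_{\mathbf c}\frac{(Q_+(\mathbf c)-Q_-(\mathbf c))^2}{Q_-(\mathbf c)}\le\frac1n.$$
Lemma 2 and Cauchy–Schwarz also give $|s_+-s_-|\le n^{-1/2}$.

Consider the populations $\mu_\pm=(\mu_0+\nu_\pm)/m_\pm$. Their filtered laws are $Q_\pm/s_\pm$, and
$$\chi^2\Big(\frac{Q_+}{s_+}\,\Big\|\,\frac{Q_-}{s_-}\Big)=\frac{s_-D-(s_+-s_-)^2}{s_+^2}\le\frac{2}{p_0^2n}.$$
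Their targets are $V_\pm=s_\pm/m_\pm$. For large $n$,
$$V_--V_+\ge\frac{p_0}{4}(\varepsilon-n^{-1/2})-n^{-1/2}\ge\frac{p_0\varepsilon}{8}.$$
Thus $R_{n,K}$ is at least a constant times $\varepsilon$, uniformly in $K$.

For the unfiltered log, use the same populations with $\lambda_\pm=m_\pm/4$. The two laws equal $Q_\pm/4$ on nonempty patterns, and both give the empty pattern probability at least $1/2$. Their $\chi^2$-divergence is at most $1/n$, while $\lambda_+-\lambda_-\ge\varepsilon/8$ for large $n$. Letting $r\to\infty$ and using Lemma 1(3) gives the lower bound $n^{-\omega/2-o(1)}$ in both problems.

For any $\omega$, we can also repeat this calculation with
$$\mu_0=(\delta_a+\delta_b)/2,\qquad \nu_+=n^{-1/2}\delta_b,\qquad \nu_-=0.$$
Then $D\le2/n$ and $m_+-m_-=n^{-1/2}$. The click probabilities at $\gamma=b$ and $\gamma=a$ differ by at least $(b-a)w_{1,0}\,q_a^{w^0}>0$ for every $K$. So both targets differ by order $n^{-1/2}$, and both risks are at least a constant times $n^{-1/2}$. This covers $\omega=1$.

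**Upper bound.** If $g=0$, the bound is trivial. Otherwise fix $L$ and $1<\kappa<\kappa_1$. Take $J$ from Lemma 3, and take $h_t$ from Lemma 4 with $t=\frac12\ln n$. The function $\varphi=(1-h_t)/z^J$ is holomorphic on $\Omega^+_{L,\kappa}$. Using the maximum principle on a fixed disc around $0$, we get
$$\|\varphi\|_\infty\le n^{(1-\omega_1)/2+o(1)}.$$

Let $G=\operatorname{Re}\sum_{m\le C'\ln n}G_m$, with $C'$ so large that the omitted terms have total $L^2$ norm at most $1/n$. This statistic uses $O(\ln n)$ positions, so it is available for large $n$. It satisfies the hypotheses of (1) with
$$\delta\le n^{-\omega_1/2+o(1)},\qquad B\le n^{(1-\omega_1)/2+o(1)}.$$
Both risks are therefore at most $n^{-\omega_1/2+o(1)}$. By Lemma 1(3), $\omega_1$ can be arbitrarily close to $\omega$.

Finally, suppose that $\Lambda(x)>1$ for some $x\in(0,a)$. Choose $L$ and $\kappa>1$ with $\Lambda_L(x)>\kappa$. By Lemma 1(2), the line $\operatorname{Re}z=x$ misses $\Omega^+_{L,\kappa}$. Hence
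$$\varphi(z)=z^{-J}\,\mathbf 1\{\operatorname{Re}z>x\}$$
is bounded and holomorphic there. The same construction now gives $\delta\le1/n$ and $B=O(1)$, so both risks are $O(n^{-1/2})$. ∎

In the last case, the full series gives an exactly unbiased estimator of $1/V$ with finite variance when $K=\infty$. Analyticity does not prevent this, because $0$ and $I$ lie in different components of $\Omega$.

## 6 Evaluation for Specific Browsing Behaviors

In this section, we work out three cases analytically.

### 6.1 A window after each click

Suppose that, deep in the list, a user examines each of the $L$ positions after a click with probability $\eta$, and leaves if none is clicked.

**Theorem 2.** *Under the assumptions of Theorem 1, let $g_\ell=\eta\in(0,1]$ for $\ell\le L$, and $g_\ell=0$ otherwise.*

* *If $a\eta<4L/(L+1)^2$, then $R_{n,K}=n^{-\omega/2+o(1)}$ with $0<\omega<1$.*
* *If $a\eta=4L/(L+1)^2$, then $R_{n,K}=n^{-1/2+o(1)}$.*
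* *If $a\eta>4L/(L+1)^2$, then $R_{n,K}=\Theta(n^{-1/2})$.*

*Proof.* Let $s=\sqrt{1-a\eta}$. The threshold corresponds to $s=(L-1)/(L+1)$. For $x\in(0,a)$, put $y=(1-x\eta)/s$, which ranges over $(s,1/s)$. By (3),
$$\Lambda^g(x,a)=\frac{(1-sy)^2}{1-s^2}\sum_{i=0}^{L-1}y^{2i}.$$
The identity $(1-sy)^2-(1-s^2)(1-y^2)=(y-s)^2$ gives, by continuity also at $y=1$,
$$(1-s^2)\big(\Lambda^g(x,a)-1\big)=\frac{(y-s)+(1-sy)y^L}{1+y}\Big[\sum_{i=1}^{L-1}y^i-s\sum_{i=0}^{L}y^i\Big].$$
The first factor is positive. Since $y^i+y^{L-i}\le1+y^L$,
$$\sum_{i=1}^{L-1}y^i\le\frac{L-1}{L+1}\sum_{i=0}^{L}y^i,$$
with equality at $y=1$. So $s>(L-1)/(L+1)$ implies $\Lambda<1$ on $[0,a]$.

Now let $s\le(L-1)/(L+1)$, and let $x_*$ correspond to $y=1$. Then $\Lambda^g(x_*,a)\ge1$, strictly if the inequality on $s$ is strict. The function $\gamma\mapsto\Lambda^g(x_*,\gamma)$ is convex, because each $\ln f^g_\gamma(\ell)$ is concave. Its logarithmic derivative at $a$ is
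$$-\frac1a+\frac{(L-1)\eta}{2(1-a\eta)}.$$
This is nonnegative, since $a\eta\ge4L/(L+1)^2\ge2/(L+1)$. Hence $\Lambda(x_*)=\Lambda^g(x_*,a)$, and Theorem 1 applies. ∎

The threshold does not depend on $b$ or on the weights before the first click. For $L=2,3,12$, it equals $8/9$, $3/4$ and $48/169$.

### 6.2 Unknown weights

In [1], the weights are estimated from data. The next result needs no knowledge of them.

**Corollary 1.** *Let $K=\infty$. Suppose that each session has its own unknown attractiveness and its own unknown weights $w_{k,k'}=v_{k-k'}$, including for $k'=0$. Assume only that its probability $p$ of containing a click lies in $[a,b]$. The minimax error for $V=\mathbb E\,p$ from a filtered log is $n^{-\omega/2+o(1)}$, where*
$$\omega=\frac{\int_0^a\Pi(x)^{-1/2}\,dx}{\int_{-\sqrt b}^{a}\Pi(x)^{-1/2}\,dx},\qquad \Pi(x)=(a-x)(b-x)(1-x)\Big(\frac ba-x\Big).$$
*As $b\to1$, the exponent $\omega/2$ tends to $\frac2\pi\arctan\sqrt a$.*

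*Proof.* Each click restarts the process, so a session has at least $m$ clicks with probability $p^m$. Its click count therefore has the same law as in the model with $v=(1,0,0,\dots)$ and $\gamma=p$. In that model, the count determines the whole pattern. That model also belongs to the class, so the two minimax risks are equal.

For that model, $\Lambda(z)=|z|^2/b$, and $\Omega$ is the disc of radius $\sqrt b$. Inversion in its boundary exchanges $[a,b]$ and $[1,b/a]$. Off these two segments, $\Pi^{-1/2}$ has a single-valued branch that is positive on $(-\infty,a)$ and has imaginary boundary values on the segments. Thus
$$F(z)=\operatorname{Re}\int_z^a\Pi(\zeta)^{-1/2}\,d\zeta$$
is harmonic on the rest of the Riemann sphere, zero on $[a,b]$, and constant on $[1,b/a]$. By uniqueness and inversion symmetry, it is constant on $\partial\Omega$. Hence $\omega=F(0)/F(-\sqrt b)$.

At $b=1$, the substitution $t=(1+x)/(1-x)$ evaluates the ratio as $\frac2\pi\arccos\frac{1-a}{1+a}=\frac4\pi\arctan\sqrt a$. Dominated convergence gives the limit. ∎

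For $a=0.1$, the limiting exponent is about $0.195$.

### 6.3 Short lists

The Taobao scenario has $K=12$. For a fixed list length, some error remains however large the log is.

**Proposition 1.** *Let $K<\infty$, let $w_{j+1,j}>0$ for $j<K$, and let $T=T_K\big(\frac{b+a}{b-a}\big)$, where $T_K$ is the Chebyshev polynomial. There are two populations with identical filtered laws whose values of $V$ have ratio $(T+1)/(T-1)$. Moreover, $R_{n,K}\ge p_0/T$ for all $n$, and $\limsup_nR_{n,K}\le1/(p_0T)$.*

*Proof.* Let $\phi(\gamma)=T_K\big(\frac{b+a-2\gamma}{b-a}\big)$. Choose $a=\gamma_0<\dots<\gamma_K=b$ with $\phi(\gamma_i)=(-1)^i$. The Lagrange weights $d_i=\prod_{j\ne i}\gamma_j/(\gamma_j-\gamma_i)$ evaluate polynomials of degree at most $K$ at zero, and $d_i$ has sign $(-1)^i$. Hence $\sum d_i=1$ and $\sum|d_i|=\phi(0)=T$.

The probability of each nonempty pattern is such a polynomial and vanishes at zero. So the positive and negative parts of $\sum d_i\delta_{\gamma_i}$ give it equal mass. These parts have total masses $(T\pm1)/2$. Normalizing them proves the first claim and the lower bound.

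For $1\le i\le K$, the event that the first $i$ positions are all clicked has probability proportional to $\gamma^i$. A combination of these indicators has mean $1-\phi(\gamma)/T$. Then (1) gives the upper bound. ∎

For $K=12$ and $b/a=100$, the ratio exceeds $1.43$, whatever the weights are. Since $T$ is exponential in $K$, a polynomial rate requires $K$ to be at least of order $\ln n$.

## 7 Conclusion

We studied how much the clicked sessions reveal about the clickless ones under the UBM. With one hidden attractiveness per session, weights satisfying Assumption 1 and long lists, the minimax exponent is half of a Brownian escape probability. Under this assumption, polynomial rates exist exactly when clicks keep renewing attention deep in the list, and sufficiently strong renewal gives the root-$n$ rate.

The general estimator relies on an existence theorem, and its constants may be large. We have not determined the $n^{o(1)}$ factor, or the exponent when $K$ is proportional to $\ln n$.

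## A Supplement

### A.1 Proof of Lemma 1

(1) For bounded $z$, each factor $|1-zv_i|^2/(1-\gamma v_i)$ is nonnegative, at most $1+Cv_i$, and $C$-Lipschitz in $v_i$. The products in (3) are therefore at most $e^{C\|v\|_1}$. This gives uniform convergence, and telescoping gives the Lipschitz bound. Also $\Lambda(0)=0$, and for $\gamma\in I$,
$$\Lambda(\gamma)\le\Lambda^g(\gamma,\gamma)=1-q^g_\gamma<1.$$

(2) The first term of (3) gives the lower bound. As $|y|$ grows, that term increases strictly and no other term decreases. Strictness survives minimization because $I$ is compact.

(3) Let $Z_t$ be the Brownian motion, $\tau$ its exit time from $\Omega$, and $\sigma$ its hitting time of $I$. Almost surely $\sigma<\infty$, and $\sigma\ne\tau$ because $I\subset\Omega$. The sets $\Omega^-_r$ increase to $\Omega$, so their exit times increase to $\tau$. This proves the first claim.

If $g\ne0$, then $\tau<\infty$. By (2), an open vertical ray starting at $Z_\tau$ lies in $\{\Lambda>1\}$. Planar Brownian motion started at the tip of a ray hits the open ray at arbitrarily small times. By the strong Markov property, there are times $t>\tau$ arbitrarily close to $\tau$ with $\Lambda(Z_t)>1$.

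Let $\kappa\downarrow1$, and let $L$ increase through the support of $g$. Then $\Lambda_L\uparrow\Lambda$ by (1). So the exit times from $\Omega^+_{L,\kappa}$ decrease to $\tau$, which proves the second claim.

(4) If $g=0$, then $\Omega=\mathbb C$ and $\omega=0$. Otherwise $\Omega$ is bounded. With positive probability, the motion leaves it while staying in $\{\operatorname{Re}z<a\}$, so $\omega>0$.

If $\Lambda(x)\ge1$ for some $x\in(0,a)$, then the vertical line through $x$ misses $\Omega$ and separates $0$ from $I$. Hence $\omega=1$. Otherwise $\Omega$ contains a neighborhood of $[0,b]$. The motion hits $I$ before leaving that neighborhood with positive probability, so $\omega<1$. ∎

### A.2 Proof of Lemma 2

Write $U=\Omega^-_r$ and $\bar\omega=\omega(U)$. By Lemma 1(1) and compactness, there are a finite set $\Gamma\subset I$ and an integer $J$ with the following property. Every $z\in\overline U$ has some $\gamma\in\Gamma$ with
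$$\Lambda^{w^j}(z,\gamma)\le1-\frac1{3r}\qquad\text{for all }j\ge J.$$
For all $j$, both $\Lambda^{w^j}(z,\gamma)$ and $|q_z^{w^j}|^2/q_\gamma^{w^j}$ are at most a constant $C\ge1$.

In (2), the $i$-th gap starts at a position $j\ge i-1$. Summing out the gaps from last to first gives
$$\sum_{\mathbf c\text{ with }m\text{ clicks}}\frac{|P_z(\mathbf c)|^2}{P_\gamma(\mathbf c)}\le C^{J+1}\Big(1-\frac1{3r}\Big)^{m-J}.$$
Let $\mu_0$ be uniform on $\Gamma$, and put $\|Q\|^2=\sum_{\mathbf c}|Q(\mathbf c)|^2/P_{\mu_0}(\mathbf c)$. Since $P_{\mu_0}\ge P_\gamma/|\Gamma|$, we obtain $\|P_z\|\le C_1$ on $\overline U$.

Set $\varepsilon=\frac12(C_1\sqrt n)^{-\bar\omega}$, and suppose that the lemma fails. In the real Hilbert space with norm $\|\cdot\|$, the open ball of radius $n^{-1/2}$ around $\varepsilon P_0$ then misses the symmetric convex set
$$\{P_\nu:\ \nu\text{ finitely supported},\ |\nu|(I)\le1\}.$$
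By separation, there is a real function $G$ with $\sum G^2P_{\mu_0}=1$ such that $h(z)=\sum_{\mathbf c}G(\mathbf c)P_z(\mathbf c)$ satisfies
$$\varepsilon h(0)\ge n^{-1/2}+\sup_I|h|.\tag{4}$$

By Cauchy–Schwarz, the series for $h$ converges uniformly on $\overline U$, and $|h|\le C_1$ there. Its terms are entire, so $h$ is holomorphic on $U$. Since $\ln|h|$ is subharmonic, the two-constants theorem [15] gives
$$h(0)\le C_1^{\bar\omega}\big(\sup_I|h|\big)^{1-\bar\omega}.$$
By (4), $\sup_I|h|\le\varepsilon h(0)$ and $h(0)\ge n^{-1/2}/\varepsilon$. Therefore
$$(n^{-1/2}/\varepsilon)^{\bar\omega}\le h(0)^{\bar\omega}\le C_1^{\bar\omega}\varepsilon^{1-\bar\omega}.$$
This says that $\varepsilon\ge(C_1\sqrt n)^{-\bar\omega}$, a contradiction. ∎

### A.3 Proof of Lemma 3

We use two classical facts [14, Sections 2.4, 2.5 and 7.4].

* Let $\mathcal D\subset\mathbb C^L$ be open and contain, with each point $y$, all $y'$ with $|y'_\ell|\le|y_\ell|$ for every $\ell$. Then every holomorphic function on $\mathcal D$ is the sum of its Taylor series at $0$. If also $\{t\in\mathbb R^L:(e^{t_1},\dots,e^{t_L})\in\mathcal D\}$ is convex, then $\mathcal D$ is a domain of holomorphy.
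* (Cartan's extension theorem.) Every holomorphic function on a closed complex submanifold of a domain of holomorphy extends holomorphically to the domain. The submanifold need not be connected.

**Step 1: extension.** Let $f_z=(f^g_z(1),\dots,f^g_z(L))$, and define
$$N(y)=\min_{\gamma\in I}\sum_{\ell\le L}\frac{|y_\ell|^2}{f_\gamma(\ell)},\qquad \mathcal D=\{y\in\mathbb C^L:N(y)<\kappa\}.$$
Each $\ln f_\gamma(\ell)$ is concave in $\gamma$. So $\sum_\ell\exp(2t_\ell-\ln f_\gamma(\ell))$ is jointly convex in $(t,\gamma)$, and its minimum over $\gamma\in I$ is convex in $t$. Hence $\mathcal D$ is a domain of holomorphy.

Since $f_z(1)=g_1z$, the curve $z\mapsto f_z$ is a polynomial graph over the first coordinate. Its intersection with $\mathcal D$ is a closed submanifold, parametrized by $\Omega^+_{L,\kappa}$. By Cartan's theorem, the map $H\mapsto(z\mapsto H(f_z))$ is a continuous surjection between the Fréchet spaces of holomorphic functions on $\mathcal D$ and on $\Omega^+_{L,\kappa}$.

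Fix $\kappa'\in(1,\kappa)$. By the open mapping theorem, there is a constant $C$ such that every bounded $\varphi$ has an extension $H(y)=\sum_\beta H_\beta y^\beta$ with
$$H(f_z)=\varphi(z),\qquad \sup_{N(y)\le\kappa'}|H(y)|\le C\|\varphi\|_\infty.$$

**Step 2: coefficients.** Fix $\gamma\in I$ and a multi-index $\beta$ with $|\beta|=m\ge1$. The polydisc with squared radii $\kappa'f_\gamma(\ell)\beta_\ell/m$ lies in $\{N\le\kappa'\}$. Cauchy's estimate gives
$$|H_\beta|^2(\kappa')^mf_\gamma^\beta\,(\beta/m)^\beta\le C^2\|\varphi\|_\infty^2.$$
There are at most $(m+1)^L$ such multi-indices. The multinomial distribution with $m$ trials and probabilities $\beta/m$ has mode $\beta$, so $\binom m\beta(\beta/m)^\beta\ge(m+1)^{-L}$. Hence
$$\sum_{|\beta|=m}\frac{|H_\beta|^2f_\gamma^\beta}{\binom m\beta}\le C^2\|\varphi\|_\infty^2(m+1)^{2L}(\kappa')^{-m}.\tag{5}$$

Define an $m$-linear form by $B_m(e_{\ell_1},\dots,e_{\ell_m})=H_\beta/\binom m\beta$, where $\beta$ counts the indices $\ell_1,\dots,\ell_m$. Put $B_0=H(0)$. Then $\sum_mB_m(y,\dots,y)=H(y)$, and the left side of (5) equals
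$$\sum_{\ell_1,\dots,\ell_m}|B_m(e_{\ell_1},\dots,e_{\ell_m})|^2\prod_{i=1}^mf_\gamma(\ell_i).\tag{6}$$

**Step 3: statistics.** Let $f^j_z=(f_z^{w^j}(\ell))_{\ell\le L}$. The entries of $f_z$ have degrees $1,\dots,L$ and vanish at zero, so they form a basis of the span of $z,\dots,z^L$. The coefficients of $f^j_z$ converge to those of $f_z$. Thus, for large $j$, there are real matrices $A_j$ converging to the identity with $f_z=A_jf^j_z$ for all $z$. Choose $J\ge1$ such that, for all $j\ge J$ and $\gamma\in I$,
$$A_j\operatorname{diag}(f^j_\gamma)A_j^{\mathsf T}\preceq\sqrt{\kappa'}\,\operatorname{diag}(f_\gamma).\tag{7}$$

Let $\mathcal E$ be the event that positions $1,\dots,J$ are all clicked. It has probability $c_J\gamma^J$, where $c_J=\prod_{j<J}w_{j+1,j}>0$. On $\mathcal E$, follow the later gaps in order. If the $i$-th of them starts at $j$ and has length $\ell\le L$, set $Y_i=A_je_\ell$. As soon as no click occurs within $L$ positions, set that vector and all later ones to zero. Define
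$$G_m=c_J^{-1}\,\mathbf 1_{\mathcal E}\,B_m(Y_1,\dots,Y_m).$$
This depends only on the first $J+mL$ positions.

If the sequence has not stopped before step $i$, then $Y_i$ has conditional mean $A_jf^j_\gamma=f_\gamma$. Its conditional second moment matrix is the left side of (7). If the sequence has stopped, an earlier argument of $B_m$ is zero and the form vanishes.

Conditioning successively on the past for $i=m,\dots,1$ therefore gives
$$\mathbb E_\gamma G_m=\gamma^JB_m(f_\gamma,\dots,f_\gamma).$$
These means sum to $\gamma^JH(f_\gamma)=\gamma^J\varphi(\gamma)$.

The same conditioning, now with (7), bounds $\mathbb E_\gamma|G_m|^2$ by $c_J^{-1}(\kappa')^{m/2}$ times (6). By (5),
$$(\mathbb E_\gamma|G_m|^2)^{1/2}\le c_J^{-1/2}C\,\|\varphi\|_\infty(m+1)^L(\kappa')^{-m/4}.$$
The lemma follows with $\varrho=(\kappa')^{-1/8}$ and a larger constant. ∎

### A.4 Proof of Lemma 4

This is the standard discretization of a logarithmic potential. Let $U=\Omega^+_{L,\kappa_1}$. By Lemma 1(2), $U$ is bounded, and each of its components retracts vertically onto an interval. So its components are simply connected. The closure of $\Omega^+_{L,\kappa}$ is a compact subset of $U$.

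Let $u(z)$ be the probability that Brownian motion from $z$ leaves $U$ before hitting $I$. Then $0\le u\le1$, $u(0)=\omega_1$, and $u$ is harmonic on $U\setminus I$. Every point of a segment is regular, so $u$ is continuous and vanishes on $I$. Hence $u$ is subharmonic on $U$.

The Riesz decomposition [15] gives a finite positive measure $\xi$ on $I$ such that $u-W$ is harmonic on $U$, where
$$W(z)=\int\ln|z-\gamma|\,d\xi(\gamma).$$
In particular, $W$ is continuous on $U$. By simple connectivity, $u=W+\operatorname{Re}\psi$ for a holomorphic function $\psi$.

For each $t$, choose $\lfloor t\,\xi(I)\rfloor$ points $\gamma_i\in I$ such that $t^{-1}\sum_i\delta_{\gamma_i}$ converges weakly to $\xi$. Set
$$k_t(z)=e^{t\psi(z)}\prod_i(z-\gamma_i).$$
For fixed $\delta>0$, equicontinuity gives
$$\frac1t\sum_i\ln(|z-\gamma_i|+\delta)\longrightarrow W_\delta(z):=\int\ln(|z-\gamma|+\delta)\,d\xi(\gamma)$$
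uniformly on compact sets. By Dini's theorem, $W_\delta\downarrow W$ uniformly on compact subsets of $U$ as $\delta\downarrow0$. Therefore
$$t^{-1}\ln|k_t|\le u+o(1)\qquad\text{uniformly on }\Omega^+_{L,\kappa}.$$
Since $0\notin I$, weak convergence also gives $t^{-1}\ln|k_t(0)|\to\omega_1$.

Finally, let $S_t$ be the Taylor polynomial of degree $J-1$ of $k_t(0)/k_t$ at zero. On a fixed disc around zero, $\ln(k_t/k_t(0))$ is holomorphic and $O(t)$. So the coefficients of $S_t$ are $O(t^J)$.

The function $h_t=S_tk_t/k_t(0)$ equals $1+O(z^J)$ at zero. Both bounds follow from $u=0$ on $I$ and $u\le1$ on $U$. ∎
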